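\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\begin{document}

\title[Values of random polynomials]{On the Values of Random Polynomials\\ and the Degrees of Unwinding Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Random polynomials, value distribution, fluctuations, potential theory, Blaschke unwinding}

\begin{abstract}
Let $p_n$ be the monic polynomial whose $n$ roots are drawn independently from a probability measure $\mu$ on $\C$. Steinerberger and Wu studied the limiting distribution of the solutions of $p_n(z)=p_n(0)$ when $\mu$ has a continuous, compactly supported density. For every $\mu$, we give a formula for the sum of a compactly supported $C^2$ function over the solutions of $p_n(z)=a$. Although the sum is not normalized, the largest error over all $a\in\C$ has expectation $O(n^{-1/2+\varepsilon})$, and the exponent $1/2$ is optimal. For $a=p_n(0)$ we deduce an almost sure limit and, if $\log|x|$ is square integrable near $0$ with respect to $\mu$, the fluctuations around it. They are centered Gaussian exactly when the level set of the logarithmic potential through $0$ has area zero. If the support of $\mu$ misses the closed unit disk, we also show that each fixed Blaschke factor in the unwinding series has degree of order $n$ or of order $\sqrt n$.
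\end{abstract}

\maketitle

\section{Introduction and main results}

This paper is about the points at which a random polynomial takes a prescribed value. Let $\mu$ be a Borel probability measure on $\C$, let $z_1,z_2,\dots$ be independent with law $\mu$, and put
$$p_n(z)=\prod_{k=1}^n(z-z_k).$$
We write $w_1,\dots,w_n$ for the solutions of $p_n(z)=p_n(0)$, always counting multiplicity. Open disks are denoted by $D(z,r)$ and area measure by $dz$. Steinerberger \& Wu \cite{sw} showed that the $w_k$ reproduce $\mu$ if $\mu$ has a continuous, compactly supported, radial density. We begin with an effect that such a statement cannot detect: a disk around the origin that contains no roots still contains about $\sqrt n$ solutions.

\begin{theorem}\label{t1}
Let $\mu$ be rotation invariant with $\mu(D(0,R))=0$. Put $m_j=\int|x|^{-2j}d\mu(x)$ and $\sigma(r)^2=\frac12\sum_{j\ge1}m_jr^{2j}/j^2$. For $0<r<R$,
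$$n^{-1/2}\,\#\{k:|w_k|<r\}\longrightarrow N(r)\qquad\text{in law},$$
where $N(r)>0$ almost surely and $\E N(r)=r\sigma'(r)/\sqrt{2\pi}$.
\end{theorem}

The limit is built from a Gaussian power series. For the uniform measure on the circle, this series appears in work of Pemantle \& Rivin \cite{pr} on critical points and of Krishnapur, Lundberg \& Ramachandran \cite{klr} on lemniscates. For general $\mu$ we use the potential
$$U(z)=\int\ell_x(z)\,d\mu(x),\qquad \ell_x(z)=\log|z-x|-\log^+|x|,$$
which is subharmonic and satisfies $\Delta U=2\pi\mu$ without any moment assumption. As in \cite{sw}, let
$$A=\{U>U(0)\},\qquad B=\{U=U(0)\}.$$
The main theorem of \cite{sw} states that, if $\mu$ has a continuous, compactly supported density, then the limiting distribution of the $w_k$ agrees with $\mu$ on $A$ and has its remaining mass on $B$. This describes sums $\sum\varphi(w_k)$ with an error $o(n)$. We remove all assumptions on $\mu$, treat all right-hand sides at once, and obtain an error that tends to zero. For $\varphi\in C_c^2(\C)$ and $a\in\C$, set
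$$\mathcal E_n(\varphi,a)=\sum_{p_n(w)=a}\varphi(w)-\frac1{2\pi}\int\Delta\varphi\,\log\max(|p_n|,|a|)\,dz .$$

\begin{theorem}[Main Result]\label{t2}
Let $\mu$ be any probability measure on $\C$, and let $R,\varepsilon>0$ and $M\ge1$. There is $C=C(\mu,R,\varepsilon,M)$ such that the following holds for $n\ge2$.
\begin{enumerate}
\item[(a)] With $\varphi$ ranging over the functions in $C_c^2(D(0,R))$ with $|\Delta\varphi|\le1$,
$$\E\,\sup_{a\in\C}\,\sup_\varphi|\mathcal E_n(\varphi,a)|\le Cn^{-1/2+\varepsilon}.$$
\item[(b)] With probability at least $1-Cn^{-M}$,
$$|\mathcal E_n(\varphi,a)|\le C\rho^2\|\Delta\varphi\|_\infty\log n$$
simultaneously for all $a\in\C$, all disks $D(z_0,\rho)\subset D(0,R)$ with $\rho\ge n^{-M}$, and all $\varphi\in C_c^2(D(z_0,\rho))$.
\end{enumerate}
\end{theorem}

The exponent $1/2$ cannot be increased (see \S3.7). Since the bounds are uniform in $a$, the right-hand side may depend on $p_n$ in any way. Nothing of the kind holds for deterministic polynomials: for $z^n-1$ and $a=-1$ the error can be of order $n$. In Sodin's value distribution theory for general sequences of rational functions \cite{sod} one therefore has to exclude a small set of values. For independent roots there are no exceptional values.

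The closest earlier results after \cite{sw} concern sums of \emph{independent} random polynomials. O'Rourke \& Reddy \cite{or} showed, for compactly supported laws satisfying a nondegeneracy condition, that the limiting zero distribution of such a sum is the Laplacian of the maximum of the potentials. Kraus, Michelen \& O'Rourke \cite{kmo} allowed unequal degrees and much more general laws. These are first-order results, with error $o(n)$, and part (a) of the next theorem is their counterpart for our equation. The precision of Theorem \ref{t2} lets us go on to the second order. Assume that
\begin{equation}\label{mom}
\int_{|x|<1}\log^2|x|\,d\mu(x)<\infty .
\end{equation}
Let $G$ be the centered Gaussian field in $L^2_{\rm loc}(\C)$ with the same covariance as $z\mapsto\log|1-z/z_1|$, and let $\sigma(z)^2$ be the variance of $\log|1-z/z_1|$.

\begin{theorem}[Limit and fluctuations]\label{t3}
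\leavevmode
\begin{enumerate}
\item[(a)] For every $\mu$, almost surely, $\frac1n\sum_k\delta_{w_k}$ converges weakly to the probability measure $\nu=\frac1{2\pi}\Delta\max(U,U(0))$. In particular, $\nu=\mu$ if $U(0)=-\infty$.
\item[(b)] If \eqref{mom} holds, then for every real $\varphi\in C_c^2(\C)$,
$$\frac1{\sqrt n}\Big(\sum_{k=1}^n\varphi(w_k)-n\int\varphi\,d\nu\Big)\longrightarrow\frac1{2\pi}\int_AG\,\Delta\varphi\,dz+\frac1{2\pi}\int_BG^+\Delta\varphi\,dz$$
in law. The limit is a centered Gaussian for every $\varphi$ if and only if $B$ has area zero.
\end{enumerate}
\end{theorem}

If $\mu$ has compact support and $U$ is continuous, as in \cite{sw}, then $\nu$ arises by leaving $\mu$ unchanged on $A\cup B$ and sweeping the rest onto $B$ by harmonic measure. On a regular arc of $B$ away from the support, $\nu$ has density $|\nabla U|/2\pi$. (The exponent $-1$ in formula (1) of the arXiv version of \cite{sw} should be $+1$, as $\mu=\delta_r$ shows.) Condition \eqref{mom} cannot be weakened in general. If $\mu$ has compact support and $U(0)$ is finite and is not the minimum of $U$, then \eqref{mom} is necessary even for tightness in (b). Both the sweeping description and this necessity are proved in \S3.3.

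Steinerberger \& Wu ask how the solutions behave at a point where two arcs of $B$ meet. Theorem \ref{t2}(b) applies on small scales and gives an answer in terms of the local limiting measure, also inside the support of $\mu$.

\begin{theorem}[Singular points of $B$]\label{t4}
Assume \eqref{mom}. Let $\zeta\in B$ satisfy $\int_{|x-\zeta|<1}\log^2|x-\zeta|\,d\mu(x)<\infty$. Suppose that for some $m>0$ the functions $\rho^{-m}(U(\zeta+\rho u)-U(0))$ converge to $P(u)$ in $L^1_{\rm loc}$ as $\rho\to0$. Then, for $\varphi\in C_c^2(\C)$ and a standard normal variable $Z$,
$$\frac1{\sqrt n}\sum_{k=1}^n\varphi\big(n^{1/(2m)}(w_k-\zeta)\big)\longrightarrow\frac1{2\pi}\int\Delta\varphi\,\big(P+\sigma(\zeta)Z\big)^+du\qquad\text{in law.}$$
\end{theorem}

At a nondegenerate saddle point of $U$ we have $m=2$, and $P$ is an indefinite quadratic form. If $\sigma(\zeta)>0$, the crossing is therefore avoided. On the scale $n^{-1/4}$ the two arcs are replaced by the random hyperbola $P=-\sigma(\zeta)Z$, and each of the two ways of resolving the crossing has probability $1/2$.

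We do not know whether the supremum in Theorem \ref{t2}(a) tends to zero almost surely, or for which measures the logarithm in Theorem \ref{t2}(b) can be dropped.

\section{Application to the Unwinding Series}

\textbf{Unwinding.} The equation $p_n(z)=p_n(0)$ is the first step of an algorithm due to Coifman and Nahon \cite{nah} and, independently, Qian \cite{qian}. Let $\D$ be the open unit disk and $\T$ its boundary. Given a polynomial $g_0$ without zeroes in $\D$, write successively
$$g_{k-1}-g_{k-1}(0)=b_kg_k,$$
where $b_k$ is a finite Blaschke product and the polynomial $g_k$ has no zeroes in $\D$. This produces the unwinding series $g_0=g_0(0)+g_1(0)b_1+g_2(0)b_1b_2+\cdots$. Its speed of convergence is tied to the zeroes of the $b_k$ \cite{cs}, which raises the question of how many there typically are \cite{csw}.

\medskip
\textbf{Polynomials.} For $g_0=p_n$ and smooth radial densities compactly supported outside $\overline\D$, it is shown in \cite{sw} that $\deg b_1=o(n)$. The discussion following Corollary 4 in the arXiv version also asserts that $\deg b_1=1$ with high probability. Theorem \ref{t1} shows that the true order is $\sqrt n$. We can in fact follow any fixed number of steps, without symmetry.

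Let $h$ be harmonic near $\overline\D$. Put $h_0=h$, and let $h_k$ be the harmonic function in $\D$ with boundary values $\max(h_{k-1},h_{k-1}(0))$. Let $\beta_k(h)$ be the mass of $\frac1{2\pi}\Delta\max(h_{k-1},h_{k-1}(0))$ in $\D$.

\begin{theorem}[Degrees of the unwinding factors]\label{t5}
Suppose that the support of $\mu$ is disjoint from $\overline\D$. Let $g_0=p_n$ and fix $k\ge1$.
\begin{enumerate}
\item[(a)] If $U$ is not constant on $\D$, then $n^{-1}\deg b_k\to\beta_k(U)\in(0,\infty)$ almost surely.
\item[(b)] If $U$ is constant on $\D$, then $n^{-1/2}\deg b_k\to\beta_k(G)$ in law, and $0<\beta_k(G)<\infty$ almost surely.
\end{enumerate}
\end{theorem}

So for these measures the unwinding series does not reduce to a power series. Radial measures belong to case (b).

\section{Proofs}

We prove three lemmata and deduce Theorem \ref{t2}. Theorems \ref{t3}, \ref{t1} and \ref{t4} follow from it in this order. Theorem \ref{t5} uses a separate compactness argument.

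The idea is the following. The functions $\log|p_n-a|$ and $\log\max(|p_n|,|a|)$ differ appreciably only where $|p_n|$ is comparable to $|a|$, and this region is thin (Lemma \ref{thin}). Inside it, the difference could still be large if $p_n$ were nearly constant somewhere. We exclude this at all points at once, by a statement that does not involve $a$ (Lemma \ref{flat}). Anti-concentration was brought to this model by Kabluchko \cite{kab}. The device of raising the dimension to lower the probability is taken from Angst, Malicet \& Poly \cite{amp}. Lemma \ref{thin} is a uniform relative of \cite[Lemma 3.1]{or}.

We use three standard facts.
\begin{enumerate}
\item[(E)] (Esseen; see \cite[Lemma 7.17]{tv}.) A finite measure $\lambda$ on $\R^d$ gives every ball of radius $1/\tau$ mass at most $C_d\tau^{-d}\int_{|\xi|\le\tau}|\widehat\lambda(\xi)|\,d\xi$.
\item[(W)] (Warren, Pollack--Roy; see \cite[Theorem 6.2.1]{mat}.) A family of $N$ real polynomials of degree at most $L$ on $\R^2$ realizes at most $C(NL)^2$ sign patterns in $\{-1,0,1\}^N$.
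\item[(H)] (\cite[Theorem 4.1.9]{hor}.) A sequence of subharmonic functions $u_n$ on a domain that is locally uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$. If $u_n\to u$ in $L^1_{\rm loc}$ and $u$ is continuous, then $\limsup_n\max_F(u_n-u)\le0$ for compact $F$.
\end{enumerate}
Below, $K=\overline{D(0,R+1)}$, and $|S|$ is the area of a planar set $S$. The constants $c,C>0$ may change from line to line and never depend on $n$ or $a$. We will often use that
\begin{equation}\label{ell}
\sup_K\ell_x\le C\quad\text{and}\quad\|\ell_x\|_{L^2(K)}\le C\qquad\text{uniformly in }x\in\C.
\end{equation}

\subsection{Three Lemmata}
Let $s_j(z)=\sum_{k=1}^n(z-z_k)^{-j}$. Up to constant factors, these are the derivatives of $\log p_n$.

\begin{lemma}[No flat points]\label{flat}
For every $\mu$ and $M$ there is $d$ such that, with probability at least $1-Cn^{-M}$,
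\begin{equation}\label{nf}
\max_{1\le j\le d}|s_j(z)|\ge1\qquad\text{for all }z\in K\setminus\{z_1,\dots,z_n\}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that the support is a finite set $\{x_1,\dots,x_d\}$. The polynomial $\prod_i(1-(z-x_i)y)=1+\sum_{j=1}^dc_j(z)y^j$ vanishes at each $y=(z-z_k)^{-1}$. Summing over $k$ gives $n=-\sum_jc_j(z)s_j(z)$. The $c_j$ are bounded on $K$, so \eqref{nf} holds for all large $n$.

Now let the support be infinite and fix an integer $d\ge2M+8$. Put $\Phi_z(x)=((z-x)^{-j})_{j=1}^d$ and $s=(s_1,\dots,s_d)$, and give $\C^d$ the maximum norm. By compactness, it suffices to work in a small closed disk $W$ around a given point $z_0\in K$.

Choose distinct points $x_0,\dots,x_d\ne z_0$ in the support. Let $S$ be a union of small closed disks around them, with $z_0\notin S$, and let $X$ have the law $\mu$ conditioned on $S$. By the Vandermonde determinant, the vectors $\Phi_{z_0}(x_i)$ are affinely independent. So there is a real-linear map $\Lambda:\C^d\to\R^d$ for which $\Lambda\Phi_{z_0}(X)$ has a positive definite covariance matrix. If $W$ is small, it misses $S$, and the vectors $\Lambda\Phi_z(X)$, $z\in W$, are uniformly bounded with uniformly positive definite covariance. Their characteristic functions are then at most $e^{-c|\xi|^2}$ in modulus for $|\xi|\le c$. By (E), for each fixed $C_0$ and independent copies $X_i$ of $X$,
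\begin{equation}\label{ball}
\sup_{z\in W,\ v\in\C^d}\mathbb P\Big(\Big|v+\sum_{i=1}^N\Phi_z(X_i)\Big|\le C_0\Big)\le CN^{-d/2}.
\end{equation}

Condition on $I=\{k\le n:z_k\in S\}$ and on the roots $z_k$ with $k\notin I$. Outside an event of probability $e^{-cn}$ we have $\#I\ge cn$. Write $s=T+Y$, where $Y(z)=\sum_{k\in I}\Phi_z(z_k)$. The rational map $T$ is now fixed, while the roots in $Y$ are independent copies of $X$. On $W$, the function $Y$ is bounded by $C_1n$ and is $C_1n$-Lipschitz. So any point of $W$ at which \eqref{nf} fails belongs to the fixed set $W'=\{z\in W:|T(z)|\le C_1n+1\}$.

We have no useful Lipschitz bound for $T$, so we discretize its graph instead. Partition $W'$ according to the integer parts of the $2d+2$ real coordinates of $(nz,T(z))$. These coordinates are $O(n)$ on $W'$. Their integer parts are therefore determined by the signs of $O(n)$ functions of the form ``coordinate minus integer''. After multiplication by $\prod_{k\notin I}|z-z_k|^{2d}$, which is positive on $W'$, each of these functions is a real polynomial of degree at most $2dn+1$ in $(\operatorname{Re}z,\operatorname{Im}z)$. By (W) there are at most $Cn^4$ nonempty classes. The exponent $4$ does not depend on $d$.

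Fix a point $\zeta$ in each class. If $|s(z)|<1$ and $z$ is in the class of $\zeta$, then $|T(z)-T(\zeta)|\le\sqrt2$ and $|z-\zeta|\le\sqrt2/n$. Hence $|s(\zeta)|\le C_0:=3+2C_1$. By \eqref{ball} and a union bound, this happens for some class with probability at most $Cn^{4-d/2}\le Cn^{-M}$.
\end{proof}

\begin{lemma}[Thin level bands]\label{thin}
Let $Q_n=\sup_{t\in\R}|\{z\in K:t\le\log|p_n(z)|\le t+1\}|$. For every $\mu$ and $\varepsilon>0$ we have $\E Q_n\le Cn^{-1/2+\varepsilon}$.
\end{lemma}

\begin{proof}
If the support has at most two points, then $|p_n'/p_n|\ge cn|z-y|$ on $K$ for some point $y$ depending on the roots. The substitution $w=p_n(z)$ shows that the integral of $|p_n'/p_n|^2$ over $\{t\le\log|p_n|\le t+1\}$ equals $2\pi n$. The part of this set in $K\setminus D(y,n^{-1/4})$ thus has area at most $Cn^{-1/2}$, and so does the disk $D(y,n^{-1/4})$.

Otherwise choose three disjoint closed disks of positive $\mu$-measure, and let $x_0,x_1,x_2$ be points in these disks. Define $H=(H_1,H_2)$ by $H_i(z)=\log|(z-x_i)/(z-x_0)|$. We claim that for $0<\alpha<1$ and $\lambda>0$, uniformly in the three points,
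\begin{equation}\label{young}
\iint_{K\times K}e^{-\lambda|H(z)-H(z')|^2}dz\,dz'\le C\lambda^{-\alpha}.
\end{equation}
A level set of $H_i$ is a circle or line in which $x_i$ is the mirror image of $x_0$. Level sets of $H_1$ and $H_2$ are therefore distinct, and $H$ is at most two-to-one. Its Jacobian $J$ satisfies
$$|J(z)|=\frac{|\Pi(z)|}{\prod_{i=0}^2|z-x_i|^2},\qquad \Pi(z)=\operatorname{Im}\big[\overline{(x_1-x_0)}(x_2-x_0)(z-x_1)\overline{(z-x_2)}\big].$$
The function $\Pi$ is a multiple of $|z|^2$ plus an affine function. It vanishes on the circle or line $\Gamma$ through the three points, where $|\nabla\Pi|=\kappa:=\prod_{i<j}|x_i-x_j|\ge c$. It follows that $|\Pi|\ge\frac\kappa2\operatorname{dist}(\cdot,\Gamma)$, and so $|\{z\in K:|J|\le t\}|\le Ct$. Let $f$ be the density of the image under $H$ of area measure on $K$, and let $q=2/(2-\alpha)\in(1,2)$. By the change of variables formula,
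$$\int f^q\le2^{q-1}\int_K|J|^{1-q}dz\le C.$$
Young's inequality bounds the left side of \eqref{young} by $\|f\|_q^2\,\|e^{-\lambda|\cdot|^2}\|_{L^{1/\alpha}(\R^2)}\le C\lambda^{-\alpha}$, which proves the claim.

Put $I(\xi)=\int_Ke^{i\xi\log|p_n|}dz$. For points $z,z'$ that are not atoms of $\mu$, let $y(x)=\log|z-x|-\log|z'-x|$ and $\phi=\int e^{i\xi y}d\mu$. Then $\E|I(\xi)|^2=\iint_{K\times K}\phi^n\,dz\,dz'$, and
$$|\phi|^n\le e^{-n(1-|\phi|^2)/2},\qquad 1-|\phi|^2=\iint\big(1-\cos\xi(y(x)-y(x'))\big)d\mu(x)d\mu(x').$$
Let $\E_x$ denote the average over independent $x_0,x_1,x_2$ drawn from $\mu$ conditioned on the three disks. We have $y(x_i)-y(x_0)=H_i(z)-H_i(z')$. Restricting the last integral and applying Jensen's inequality gives
$$|\phi|^n\le\E_x\exp\Big(-cn\sum_{i=1}^2\big(1-\cos\xi(H_i(z)-H_i(z'))\big)\Big).$$
On $K$ we have $|H|\le C\log n$ outside the disks $D(x_i,1/n)$, whose total area is $O(n^{-2})$. Let $\tau=c/\log n$ with $c$ small. If $|\xi|\le\tau$ and $z,z'$ avoid these disks, the arguments of the cosines lie in $[-\pi,\pi]$, where $1-\cos t\ge2t^2/\pi^2$. Thus \eqref{young} yields $\E|I(\xi)|^2\le Cn^{-2}+C(n\xi^2)^{-\alpha}$. Applying (E) to the image of area measure on $K$ under $\log|p_n|$, we obtain
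$$\E Q_n\le\frac C\tau\int_{-\tau}^\tau\E|I(\xi)|\,d\xi\le Cn^{-\alpha/2}\log n.$$
It remains to take $\alpha$ close to $1$.
\end{proof}

The third lemma is deterministic.

\begin{lemma}\label{det}
Let $M\ge1$ and $n\ge2$. Suppose that $p=p_n$ satisfies \eqref{nf} and has a root in $K$. For $a\ne0$ put
$$E=\log|p-a|-\log\max(|p|,|a|),\qquad\theta=\min(|p/a|,|a/p|).$$
If $D(z_0,\rho)\subset D(0,R)$ and $\rho\ge n^{-M}$, then
$$\int_{D(z_0,\rho)}|E|\,dz\le C\log n\int_{K\cap D(z_0,2\rho)}\theta\,dz+Cn^{-2M},$$
where $C$ depends only on $R$, $M$ and $d$.
\end{lemma}

\begin{proof}
We start with a crude bound. For a nonzero polynomial $q$ of degree at most $n$, the function $\log|q|$ is a constant plus at most $n$ functions $\ell_x$. So \eqref{ell} gives $\|\log|q|-\log\max_K|q|\|_{L^2(K)}\le Cn$. Since $p$ vanishes somewhere in $K$, the numbers $\max_K|p-a|$ and $\max(\max_K|p|,|a|)$ agree up to a factor $2$. Taking $q=p-a$ and $q=p$, we get $\|E\|_{L^2(K)}\le Cn$. Let $\delta=n^{-2M-2}$ and $\mathcal N=\bigcup_kD(z_k,2\delta)$. By the Cauchy--Schwarz inequality,
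$$\int_{K\cap\mathcal N}|E|\,dz\le Cn\sqrt{n\delta^2}\le Cn^{-2M}.$$

Let $r=\delta/(4n)$ and tile the plane by squares of diameter $r/4$. A square $S$ that meets $D(z_0,\rho)\setminus\mathcal N$ lies in $K\cap D(z_0,2\rho)$ and has distance at least $\delta$ from the roots. It suffices to show that $\int_S|E|\le C\log n\int_S\theta$ for each such square.

Suppose that $|p/a-1|\ge1/2$ throughout $S$. At each point, $E=\log|1-y|$, where $y$ is whichever of $p/a$ and $a/p$ has modulus $\theta$. In both cases $|1-y|\ge1/3$, and hence $|E|\le3\theta$.

Suppose instead that $|p(\zeta)/a-1|<1/2$ for some $\zeta\in S$. For $|u|\le r$ we have $p(\zeta+u)=p(\zeta)e^{F(u)}$, where
$$F(u)=\sum_{k=1}^n\log\Big(1+\frac u{\zeta-z_k}\Big)=\sum_{j\ge1}\frac{(-1)^{j-1}}js_j(\zeta)u^j,\qquad|F(u)|\le\frac{2nr}\delta=\frac12.$$
So $\theta\ge1/4$ and $|p/a-1|\le4$ on $\overline{D(\zeta,r)}$. By \eqref{nf} and Cauchy's estimate, there is $u$ with $|u|=r/4$ and $|F(u)|\ge(r/4)^d/d$. Since $|e^F-1|\ge|F|/2$, the values of $p/a$ at $\zeta$ and $\zeta+u$ differ by at least $(r/4)^d/(4d)$. At one of these two points, call it $\zeta'$, we therefore have $|p/a-1|\ge n^{-C}$. The function $\psi=\log(4/|p/a-1|)$ is superharmonic and nonnegative on $\overline{D(\zeta,r)}$, and $S\subset\overline{D(\zeta',r/2)}\subset\overline{D(\zeta,r)}$. Hence
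$$\int_S\psi\,dz\le\pi(r/2)^2\psi(\zeta')\le C|S|\log n.$$
This proves the required bound, because $|E|\le\psi+3$ and $\theta\ge1/4$ on $S$.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}
\begin{proof}
Enlarge $R$ so that $R\ge1$ and $\mu(K)>0$. By Lemma \ref{flat}, the hypotheses of Lemma \ref{det} hold on an event of probability at least $1-Cn^{-M}$, and this event does not involve $a$. We have $\mathcal E_n(\varphi,0)=0$, and $\mathcal E_n(\varphi,a)=\frac1{2\pi}\int E\,\Delta\varphi\,dz$ for $a\ne0$. Since $\theta\le1$ and $n^{-2M}\le\rho^2$, Lemma \ref{det} gives (b).

For (a), take $M=2$ and $\rho=R$. Splitting $K$ according to the integer part of $\log|p_n/a|$ gives $\int_K\theta\le CQ_n$ for every $a\ne0$. On the good event, the supremum in (a) is thus at most $CQ_n\log n+Cn^{-4}$. On its complement we use that $\log\max(|p_n|,|a|)$ is the average of $\log|p_n-e^{it}a|$ over $t\in[0,2\pi]$. This gives $|\mathcal E_n(\varphi,a)|\le2n\|\varphi\|_\infty\le Cn$, so the complement contributes $O(1/n)$ to the expectation. Lemma \ref{thin}, applied with $\varepsilon/2$, completes the proof.
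\end{proof}

\subsection{Proof of Theorem \ref{t3}}
\begin{proof}
Let $U_n=\frac1n\sum_{k\le n}\ell_{z_k}$, which differs from $\frac1n\log|p_n|$ by a constant. Then
\begin{equation}\label{id}
\sum_k\varphi(w_k)=\frac n{2\pi}\int\Delta\varphi\,\max(U_n,U_n(0))\,dz+\mathcal E_n(\varphi,p_n(0)).
\end{equation}
By Theorem \ref{t2}(b) and the Borel--Cantelli lemma, almost surely the last term is $O(\log n)$ for every $\varphi$.

By \eqref{ell} and the strong law of large numbers in a separable Hilbert space \cite{lt}, almost surely $U_n\to U$ in $L^2(K)$ for every $R$. Since $\ell_x(0)\le0$, we also have $U_n(0)\to U(0)\in[-\infty,0]$ almost surely. By dominated convergence, $\max(U_n,U_n(0))\to\max(U,U(0))$ in $L^2(K)$. Hence the empirical measures converge vaguely to $\nu$, and $\nu(\C)\le1$. For a subharmonic function $u$ on $\C$, the total mass of $\frac1{2\pi}\Delta u$ is the limit as $r\to\infty$ of the mean of $u$ over $|z|=r$ divided by $\log r$. As $\max(U,U(0))\ge U$, we get $\nu(\C)\ge\mu(\C)=1$. This proves (a).

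Now assume \eqref{mom}, and put
$$V=U-U(0),\qquad G_n=n^{-1/2}\log|p_n/p_n(0)|-\sqrt n\,V.$$
The random function $\log|1-z/z_1|=\ell_{z_1}(z)-\ell_{z_1}(0)$ has mean $V$ and a finite second moment in $L^2(K)$. By the central limit theorem in a Hilbert space \cite{lt}, $G_n\to G$ in law in $L^2(K)$. By \eqref{id}, the left side in (b) equals $\frac1{2\pi}\int\Delta\varphi\,\Psi_n(G_n)\,dz+o(1)$, where
$$\Psi_n(g)=(\sqrt n\,V+g)^+-\sqrt n\,V^+.$$
The maps $\Psi_n$ are $1$-Lipschitz on $L^2(K)$ and satisfy $|\Psi_n(g)|\le|g|$. Also $\Psi_n(g)\to\Psi(g):=g1_A+g^+1_B$ almost everywhere. Thus $\Psi_n(g_n)\to\Psi(g)$ in $L^2(K)$ whenever $g_n\to g$, and the extended continuous mapping theorem gives the asserted limit.

If $|B|=0$, the limit is a continuous linear functional of $G$, hence a centered Gaussian. Suppose that $|B|>0$. Then $\mu$ is not a point mass, and $\mu(\{0\})=0$, so its support contains two distinct nonzero points $x,x'$. The condition $\sigma(z)=0$ forces $|1-z/x|=|1-z/x'|$. Therefore $\sigma>0$ almost everywhere. The mean of the limit is $(2\pi)^{-3/2}\int_B\sigma\Delta\varphi\,dz$. If it vanished for all $\varphi$, then by Weyl's lemma $\sigma1_B$ would agree almost everywhere with a nonnegative harmonic function on $\C$. That function would be a positive constant, so $B$ would have full measure. This contradicts $\Delta U=2\pi\mu$.
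\end{proof}

We now justify the two remarks made after the theorem. Let $\mu$ have compact support, so that $\Omega=\{U<U(0)\}$ is bounded and open.

If $U$ is continuous, then $(U(0)-U)^+$ is continuous, vanishes outside $\Omega$, and has Laplacian $-2\pi\mu$ in $\Omega$. By the Riesz decomposition theorem it is the Green potential of $\mu|_\Omega$, extended by zero. Its Laplacian on $\C$ is $2\pi(\nu-\mu)$, which gives
$$\nu=\mu|_{A\cup B}+\int_\Omega\omega_\Omega(x,\cdot)\,d\mu(x),$$
where $\omega_\Omega$ is harmonic measure.

Next suppose only that $U(0)$ is finite and $\Omega\ne\emptyset$. Choose $K$ so large that $\ell_x\ge0$ outside $K$ for all $x$ in the support, and choose $\varphi\in C_c^2(\C)$ with $\Delta\varphi=2\pi$ on $K$. Put $\Theta(t)=\int_K(t-U)^+dz$. By \eqref{ell}, $U_n-U$ is $O(n^{-1/2})$ in probability in $L^2_{\rm loc}$. So \eqref{id} shows that the left side in Theorem \ref{t3}(b) differs from $\sqrt n\,(\Theta(U_n(0))-\Theta(U(0)))$ by a tight sequence. The slope of $\Theta$ is bounded away from zero near $U(0)$. Tightness in (b) would thus make $\sqrt n\,(U_n(0)-U(0))$ tight. By the converse to the central limit theorem, this forces $\ell_{z_1}(0)$ to have finite variance, which is \eqref{mom}.

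\subsection{Proof of Theorem \ref{t1}}
\begin{proof}
For $|z|<R$ we have $\log|1-z/z_1|=-\operatorname{Re}\sum_{j\ge1}z^j/(jz_1^j)$. By rotation invariance, $V=0$ on $D(0,R)$, and on this disk $G$ has the law of
$$\operatorname{Re}\sum_{j\ge1}\frac{\sqrt{m_j}}j\,\gamma_jz^j,$$
where the $\gamma_j$ are independent standard complex Gaussians. Its variance is the function $\sigma(|z|)^2$ in the statement. Let $\Xi=\frac1{2\pi}\Delta G^+$, a positive measure on $D(0,R)$. Theorem \ref{t3}(b) gives $n^{-1/2}\sum_k\varphi(w_k)\to\int\varphi\,d\Xi$ in law for $\varphi\in C_c^2(D(0,R))$.

Since $\E G^+=\sigma/\sqrt{2\pi}$, we have $\E\,\Xi(D(0,r))=r\sigma'(r)/\sqrt{2\pi}$. This is continuous in $r$, so almost surely $\Xi$ gives no mass to a given circle $|z|=r$. Approximating the indicator function of $D(0,r)$ from above and below gives the convergence, with $N(r)=\Xi(D(0,r))$. If $N(r)=0$, then $G^+$ is harmonic in $D(0,r)$ and has a minimum at $0$, so it vanishes there. Then $G\le0=G(0)$ in $D(0,r)$, which forces $G\equiv0$. This has probability zero.
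\end{proof}

\subsection{Proof of Theorem \ref{t4}}
\begin{proof}
Let $\rho=n^{-1/(2m)}$, and apply Theorem \ref{t2}(b) with $M>1+1/(2m)$ to the function $\varphi((z-\zeta)/\rho)$. With probability tending to one, the left side in the theorem equals
$$\frac1{2\pi}\int\Delta\varphi(u)\,\big(\rho^{-m}V(\zeta+\rho u)+G_n(\zeta+\rho u)\big)^+du+O(n^{-1/2}\log n).$$
The first function in the bracket tends to $P$ in $L^1_{\rm loc}$. By the scalar central limit theorem, $G_n(\zeta)\to\sigma(\zeta)Z$ in law. Finally, for fixed $T$,
$$\E\int_{|u|<T}|G_n(\zeta+\rho u)-G_n(\zeta)|^2du\le\int\!\!\int_{|u|<T}\log^2\Big|1-\frac{\rho u}{x-\zeta}\Big|\,du\,d\mu(x).$$
The inner integral tends to zero for $x\ne\zeta$, and by \eqref{ell} it is at most $C(1+\log^+(1/|x-\zeta|))^2$. So the right side tends to zero by dominated convergence, and the result follows.
\end{proof}

\subsection{Proof of Theorem \ref{t5}}
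\begin{proof}
Choose $R>1$ with $\mu(D(0,R))=0$. Replacing $g_0$ by $p_n/p_n(0)$ does not change the degrees. The function $\log|g_0|$ is harmonic in $D(0,R)$. In case (a), $n^{-1}\log|g_0|\to V$ almost surely in $L^2(D(0,R))$, and $\beta_k(V)=\beta_k(U)$. In case (b), $n^{-1/2}\log|g_0|=G_n\to G$ in law in the same space. Here $G$ is almost surely nonconstant, because $G(0)=0$ and $\sigma>0$ almost everywhere.

By Skorokhod's representation theorem, it suffices to prove a deterministic statement: if $\lambda_n\to\infty$ and $\lambda_n^{-1}\log|g_0|\to h$ in $L^2(D(0,R))$, where $h$ is harmonic and nonconstant, then $\lambda_n^{-1}\deg b_k\to\beta_k(h)\in(0,\infty)$.

Put $c_k=h_k(0)$. By induction and the mean value property, each $h_k$ is nonconstant, $c_{k+1}>c_k$, and $h_{k+1}=\max(h,c_k)$ on $\T$. As $h$ is real analytic and nonconstant on $\T$, only finitely many points of $\T$ satisfy $h_k=c_k$. We prove the following by induction on $k$; the case $k=0$ is clear.
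\begin{quote}
In a neighborhood of $\overline\D$, the functions $\lambda_n^{-1}\log|g_k|$ converge in $L^1$ to a continuous subharmonic function $v_k$. It equals $h_k$ on $\overline\D$ and is harmonic near every point of $\T$ at which $v_k\ge c_k$.
\end{quote}

Assume this for $k$, and let $f=g_k-g_k(0)$ and $u=\max(v_k,c_k)$. Since $\log|g_k|$ is harmonic in $\D$, we have $\lambda_n^{-1}\log|g_k(0)|\to c_k$. Near each point of $\overline\D$ with $v_k=c_k$, the function $v_k$ is harmonic and nonconstant. After shrinking the neighborhood, $\{v_k=c_k\}$ therefore has area zero, and so $\lambda_n^{-1}\log|f|\to u$ in measure. These functions are subharmonic and, by the sub-mean inequality for $\log|g_k|$, locally uniformly bounded above. By (H), they converge in $L^1_{\rm loc}$.

Thus the zero counting measure of $f$, divided by $\lambda_n$, converges vaguely to $\frac1{2\pi}\Delta u$. This measure has no atoms because $u$ is continuous. Also, $u$ is harmonic near all but finitely many points of $\T$. So $\T$ carries no mass, and $\lambda_n^{-1}\deg b_{k+1}\to\beta_{k+1}(h)<\infty$. The limit is positive, since $u$ is nonconstant in $\D$ and has a minimum at $0$.

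It remains to find the limit for $g_{k+1}$. The means of $\lambda_n^{-1}\log|f|$ over the circles $|z|=r$ are nondecreasing in $r$ and converge in $L^1_{\rm loc}(dr)$ to those of $u$, which are continuous. So they converge at $r=1$. Together with the upper bound in (H), this gives $\lambda_n^{-1}\log|f|\to u$ in $L^1(\T)$. In $\D$, the function $\log|g_{k+1}|$ is the Poisson integral of $\log|f|$. Hence $\lambda_n^{-1}\log|g_{k+1}|\to h_{k+1}$ in $L^1(\D)$.

For $|z|>1$, put $z^*=1/\bar z$. The identity $|b_{k+1}(z)b_{k+1}(z^*)|=1$ gives $|g_{k+1}(z)|=|f(z)f(z^*)/g_{k+1}(z^*)|$. We thus have $L^1$ convergence outside $\D$ as well, to
$$v_{k+1}(z)=u(z)+u(z^*)-h_{k+1}(z^*).$$
The resulting function $v_{k+1}$ is continuous, and it is subharmonic as a limit of subharmonic functions. Near a point of $\T$ with $v_{k+1}\ge c_{k+1}>c_k$, the function $u=v_k$ is harmonic. There $v_{k+1}-u$ is harmonic inside $\D$, vanishes on $\T$, and is odd under $z\mapsto z^*$. By Schwarz reflection, $v_{k+1}$ is harmonic near this point. This completes the induction.
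\end{proof}

\subsection{An explicit example}
Let $\mu$ be uniform on $\T$. Then $m_j=1$ and $\sigma(r)^2=\frac12\operatorname{Li}_2(r^2)$, where $\operatorname{Li}_2(t)=\sum_{j\ge1}t^j/j^2$. Theorem \ref{t1} gives
$$\E N(r)=\frac{-\log(1-r^2)}{2\sqrt{\pi\operatorname{Li}_2(r^2)}},\qquad0<r<1.$$

The same measure shows that the exponent in Theorem \ref{t2}(a) is optimal. On $\D$ let $\Xi_n=\frac1{2\pi}\Delta\log^+|p_n/p_n(0)|=\frac{\sqrt n}{2\pi}\Delta G_n^+$. The harmonic functions $G_n$ converge in law to $G$ locally uniformly in $\D$. Using Theorem \ref{t1} and its proof, we find constants such that, for large $n$ and with probability at least $1/2$,
$$\Xi_n(D(0,\tfrac14))\ge c\sqrt n,\qquad\#\{k:|w_k|<\tfrac12\}\le C\sqrt n,\qquad|\nabla G_n|\le C\ \text{ on }D(0,\tfrac34).$$
Integrating by parts against a cutoff function, the gradient bound gives $\Xi_n(D(w,\eta))\le C\sqrt n\,\eta$ for $|w|<1/2$ and $\eta<1/8$. Take $\eta=c'n^{-1/2}$ with $c'$ small, and let $F$ be the set of points of $D(0,\frac14)$ at distance at least $\eta$ from all $w_k$. Then $\Xi_n(F)\ge c\sqrt n/2$. Mollifying the indicator function of the $\eta/3$-neighborhood of $F$ produces $\varphi\ge0$ in $C_c^2(D(0,\frac12))$ that equals $1$ on $F$, vanishes at every $w_k$, and satisfies $|\Delta\varphi|\le C\eta^{-2}\le C'n$. For this function,
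$$|\mathcal E_n(\varphi,p_n(0))|\ge\Xi_n(F)\ge c''n^{-1/2}\|\Delta\varphi\|_\infty .$$

\end{document}
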